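# Discount Depth and the Approximability of Promotion Targeting

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** We study the promotion targeting problem of Baardman et al. (2023) with complementary items and submodular base demand. We ask what fraction of the optimal revenue can be guaranteed in polynomial time when no discount exceeds a fraction $\theta$ of the price net of backorder cost.

**Academic / Practical Relevance:** A greedy algorithm has been stated to guarantee $1-1/e$ in this setting. However, a discount can reduce revenue, and we show that the exact worst-case ratio of greedy is $(1-\theta)(1-1/e)$. This raises the question of whether any algorithm attains $1-1/e$.

**Methodology:** The lower bounds are reductions from Label Cover. The guarantees come from randomized gradient ascent over pairs of promotions. They hold in expectation, up to any $\varepsilon>0$.

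**Results:** Assume $\mathrm{NP}\ne\mathrm{RP}$. If the effect of a promotion on its own item is additive, then $1-1/e$ is attainable if and only if $\theta\le(e-2)/(e-1)\approx41.8\%$. Without additivity, it is unattainable for every $\theta>0$. In that case, for $\theta\le1/2$, the best ratio is $1-1/e-\Theta(\theta^2)$ under one promotion budget, and we determine it exactly under category budgets.

**Managerial Implications:** In the worst case, greedy planning loses in proportion to the discount depth. The unavoidable loss below $1-1/e$ is only quadratic in the depth, and it is zero for moderate discounts with additive own effects.

*Key words:* Promotion Targeting, Submodular Maximization, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

A targeted promotion raises demand for the promoted item, for its complements, and among customers who follow the recipient. It also lowers the price of purchases that would have been made anyway, including purchases caused by other promotions. Revenue can therefore decrease when a promotion is added, even if every demand function increases.

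Baardman et al. (2023) model these effects in their Dynamic Promotion Targeting Optimization Problem. For complementary items and submodular base demand, they show that revenue is submodular. Their Proposition 1 concludes that the Adaptive-Greedy algorithm earns a $1-1/e$ fraction of the optimum. That step uses a theorem about nondecreasing functions, and the hypotheses of the proposition do not make revenue nondecreasing.

We determine how much of this guarantee any polynomial-time algorithm can recover. The answer depends on the *depth* $\theta$, the largest discount as a fraction of the price net of backorder cost. It also depends on whether demand is *separable*, meaning that the lift a promotion gives its own item does not depend on the other promotions.

### 1.1. Contributions

All results concern complementary items with submodular base demand. The guarantees hold up to any $\varepsilon>0$.

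1. *Exact ratio of Adaptive-Greedy.* Its worst-case ratio is $(1-\theta)(1-1/e)$, even for separable demand (Theorem 1).

2. *A sharp threshold for separable demand.* Let $\theta^*=(e-2)/(e-1)$.
   - (a) *Below the threshold.* For $\theta\le\theta^*$, a new algorithm attains $1-1/e$, although revenue need not be monotone. It allows any nonnegative trend network and any matroid constraint (Theorem 2).
   - (b) *Above the threshold.* For $\theta>\theta^*$, attaining $1-1/e$ is NP-hard under a single budget. The lower bound and the algorithm both lose $\Theta((\theta-\theta^*)^2)$ (Theorems 2 and 3).

3. *Lower bounds and guarantees for general demand.* Let $0<\theta\le1/2$.
   - (a) *Single budget.* The lower bound and the algorithm both lose $\Theta(\theta^2)$ relative to $1-1/e$ (Theorems 2 and 3).
   - (b) *Category budgets.* The algorithm attains
   $$1-\max_{0\le p\le1}\frac{(1-p)e^{-(1-p)}}{1-\theta p}.$$
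   Any larger constant is NP-hard to attain, already with two item categories (Theorem 4).

### 1.2. Literature Review

Non-monotone submodular revenue appears in the influence-and-exploit strategies of Hartline et al. (2008), which give a product away to selected buyers. For general nonnegative submodular objectives under a matroid constraint, Chen et al. (2026) characterize the optimal ratio in the value-oracle model. By Aggarwal and Lu (2026), this ratio is below $0.471$.

The closest work concerns $m$-monotone functions, which satisfy $f(B)\ge mf(A)$ whenever $A\subseteq B$. Our revenue function is $(1-\theta)$-monotone. Under a cardinality constraint, greedy guarantees $m(1-1/e)$ (Iyer 2015, Mualem and Feldman 2022). Random Greedy guarantees $m(1-1/e)+(1-m)/e$ (Mualem and Feldman 2022). The latter is the best earlier guarantee we know for our problem when $\theta\le1/2$, and its loss is linear in $\theta$.

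Mualem and Feldman rule out $1-1/e$ only for $m$ below roughly $0.56$, and they ask whether it can be ruled out for every $m<1$. Corollary 2 shows that it can. Their bounds count oracle queries, whereas ours are NP-hardness results.

Our algorithm combines online gradient ascent (Zinkevich 2003) with affine upper bounds, as in Pedramfar and Aggarwal (2024). The basic bound uses Poisson sampling (Calinescu et al. 2007) and the exponential weights of Filmus and Ward (2014) and Zhang et al. (2022). The new step conditions this bound on whether an item is discounted, using product variables in the style of Sherali and Adams (1990), and then mixes two orders of conditioning.

Our reduction builds on the coverage instances of Feige (1998). It uses long codes (Bellare et al. 1998) and a grouping of vertices similar to fortification (Moshkovitz 2014). Coverage terms that lose value when one element is selected also occur in the oracle lower bounds of Oveis Gharan and Vondrák (2011) and Mualem and Feldman (2022).

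## 2. Promotion Targeting with Complementary Items

### 2.1. Problem Description

A promotion is a triple $v=(c,i,t)$ of a customer, an item, and a period. Let $V$ be the set of promotions and let $n=|V|$. Under a policy $\Phi\subseteq V$, the price $r_v^\Phi$ is $d_i$ if $v\in\Phi$ and $d_i^0$ otherwise. Demand and revenue are

$$b_{cit}^\Phi=q_{cit}^\Phi+\sum_{c'}P_{c'c}\sum_{t'=\max(1,t-M)}^{t-1}b_{c'it'}^\Phi,\tag{1}$$

$$R(\Phi)=\sum_{c,i,t}N_cr_{cit}^\Phi b_{cit}^\Phi-\sum_{i,l}s_{il}\Big(\sum_{c:\ell(c)=l}\sum_tN_cb_{cit}^\Phi-I_{il}\Big)^+.\tag{2}$$

Here $P_{c'c}$ is a trend weight, $M$ is the memory, $N_c$ is the size of customer group $c$, and $\ell(c)$ is its store. The inventory of item $i$ at store $l$ is $I_{il}$, and its backorder cost is $s_{il}$. All data are nonnegative. The base demand $q_{cit}^\Phi$ depends only on the promotions offered to $c$ in period $t$, and algorithms can evaluate it at any $\Phi$.

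**DEFINITION 1.** Let $0<\theta<1$. An *instance of depth $\theta$* satisfies two conditions:

- (a) Every $q_v^\Phi$ is nondecreasing and submodular in $\Phi$.
- (b) $0\le d_i^0-d_i\le\theta(d_i^0-s_{il})$ for all $i$ and $l$.

The instance is *separable* if, for every $v$, the difference $q_v^{\Phi\cup\{v\}}-q_v^{\Phi\setminus\{v\}}$ does not depend on $\Phi$.

Condition (a) is the hypothesis of Proposition 1 in Baardman et al. (2023). Without backorder costs, condition (b) limits the ordinary percentage discount. Instances with one item or with linear base demand are separable. Separability does not restrict how the cross-item effects interact with each other.

The original problem has a *single budget* $|\Phi|\le L$. We also consider *category budgets*, which partition the items and limit the number of promotions in each part. Both are matroid constraints. We assume that each single promotion is feasible, and we write OPT for the optimal revenue.

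Call a set function *regular* if it is nonnegative, nondecreasing, and submodular. The next lemma isolates the source of non-monotonicity.

**LEMMA 1.** *The revenue of an instance of depth $\theta$ can be written as*

$$R(\Phi)=g(\Phi)+\sum_{v\in V}\big(1-\theta\mathbf 1\{v\in\Phi\}\big)f_v(\Phi),\tag{3}$$

*where $g$ and the $f_v$ are regular and can be evaluated in polynomial time. For a separable instance, $f_v$ can be chosen not to depend on whether $v\in\Phi$. The function $R$ is nonnegative, submodular, and $(1-\theta)$-monotone.*

*Conversely, every function of the form (3) is the revenue of an instance of depth $\theta$ with one customer, one period, and no backorder costs, after adding one promotion that has no effect. This instance is separable if no $f_v$ depends on whether $v\in\Phi$.*

The proof is in Appendix A.1.

### 2.2. Worst Case of the Adaptive-Greedy Algorithm

Adaptive-Greedy makes $L$ steps, each adding a promotion with the largest gain in revenue. Reselecting a promotion has gain zero, so we take the algorithm never to accept a negative gain.

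**THEOREM 1.** *Over instances of depth $\theta$ with a single budget, the infimum of the ratio of the revenue of Adaptive-Greedy to OPT is $(1-\theta)(1-1/e)$. The same holds over separable instances.*

The guarantee follows from known results on $m$-monotone functions. Appendix A.2 gives the matching example. The ratio $1-1/e$ of Baardman et al. (2023) remains valid whenever $R$ is nondecreasing.

## 3. Lifted-Ascent Algorithm

Let $\alpha_0=1-1/e$ and $h(u)=\int_0^1e^{-us}\,ds$, so that $uh(u)=1-e^{-u}$. Define

$$\alpha_{\rm sep}(\theta)=\min_{0\le p\le1}(1-\theta+\theta e^{-p})\,h(1-p),\qquad\alpha_{\rm gen}(\theta)=1-\max_{0\le p\le1}\frac{(1-p)e^{-(1-p)}}{1-\theta p}.\tag{4}$$

**LEMMA 2.** *Both quantities are at most $\alpha_0$. Moreover, $\alpha_{\rm sep}(\theta)\ge\alpha_0-7\big((\theta-\theta^*)^+\big)^2$. If $\theta\le1/2$, then $\alpha_{\rm gen}(\theta)\ge\alpha_0-\theta^2/e$ and $\alpha_{\rm gen}(\theta)>0.588$.*

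The proof is in Appendix B.1. The algorithm treats two cases, each with a ratio $\alpha$ and a rounding rule $x(\cdot)$.

- *Separable case.* The instance is separable, $\alpha=\alpha_{\rm sep}(\theta)$, and $x(p)=1-e^{-p}$.
- *General case.* Here $\theta\le1/2$, $\alpha=\alpha_{\rm gen}(\theta)$, and $x(p)=\max\{1-e^{-p},\ \min\{p,\ \alpha pe^{1-p}\}\}$.

In both cases, $1-e^{-p}\le x(p)\le p$.

### 3.1. Affine Upper Bounds on Revenue

The cost of discounting $v$ depends on which other promotions are offered with it. We therefore keep a variable $y_v$ for each promotion and a variable $z_{vj}$ for each ordered pair $v\ne j$. Let $Q$ consist of the points $\zeta=(y,z)$ such that $y$ lies in the matroid polytope and

$$0\le z_{vj}\le y_v,\qquad0\le y_j-z_{vj}\le1-y_v.$$

A feasible policy $O$ gives the point $\zeta^O\in Q$ with $y=\mathbf 1_O$ and $z_{vj}=y_vy_j$. Let $X(y)$ contain each $v$ independently with probability $x(y_v)$. Finally, let $W=g(V)+\sum_vf_v(V)$. We may assume that $W>0$.

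**PROPOSITION 1.** *In either case, every $\zeta=(y,z)\in Q$ has an affine function $\Lambda_\zeta$ with the following properties.*

- (a) *$\Lambda_\zeta(\zeta^O)\ge R(O)$ for every feasible $O$.*
- (b) *$\mathbb E\,R(X(y))\ge\alpha\Lambda_\zeta(\zeta)$.*
- (c) *An unbiased estimate of $\nabla\Lambda_\zeta$ with entries in $[-W,W]$ can be sampled in polynomial time.*

The proof is in Appendices B.2 and B.3.

### 3.2. Analytical Guarantee

**ALGORITHM 1. (Lifted-Ascent)**

1. Set $\zeta_1=0$ and $K=\lceil n^6/((1-\theta)\varepsilon)^2\rceil$.
2. For $k=1,\dots,K$, sample an estimate $D_k$ of $\nabla\Lambda_{\zeta_k}$. Let $\zeta_{k+1}$ be the Euclidean projection of $\zeta_k+D_k/(W\sqrt K)$ onto $Q$.
3. Choose $(y,z)$ uniformly from $\zeta_1,\dots,\zeta_K$. Apply pipage rounding to $(x(y_v))_{v\in V}$ and return the resulting policy.

Each projection is a convex quadratic program over a polytope with a polynomial-time separation oracle. As usual, we suppress the errors from computing with polynomially many bits.

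**THEOREM 2.** *Fix $\theta\in(0,1)$. For every $\varepsilon>0$ and every matroid constraint, Lifted-Ascent runs in time polynomial in the input size and $1/\varepsilon$. On instances of depth $\theta$, its expected revenue is at least*

- (a) *$(\alpha_{\rm sep}(\theta)-\varepsilon)\mathrm{OPT}$ if the instance is separable, which is $(1-1/e-\varepsilon)\mathrm{OPT}$ for $\theta\le\theta^*$;*
- (b) *$(\alpha_{\rm gen}(\theta)-\varepsilon)\mathrm{OPT}$ if $\theta\le1/2$.*

The proof is in Appendix B.4.

## 4. Lower Bounds

### 4.1. Hard Instances

The instances contain *main items*, which bring revenue, and *halo items*, whose promotions raise the demand for other items. A hidden policy discounts a fraction $p$ of the main items and directs its halo effects to the others.

The threshold can be understood informally as follows. A policy that cannot coordinate these choices spreads the halo effects over all main items. In the separable case, it earns $(1-\theta p)(1-e^{-(1-p)})$ on these items, while the hidden policy earns $1-p$. At $p=0$ the ratio is $\alpha_0$, and its logarithmic derivative is $\theta^*-\theta$.

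The next proposition makes this precise. It also supplies two auxiliary revenue terms, $G_0$ and $G_2$, which force a policy with a single budget to discount main items.

**PROPOSITION 2.** *Fix rationals $\theta\in(0,1)$, $p\in(0,1/2]$, and $\varepsilon\in(0,1)$, and let $u=1-p$. There is a polynomial-time reduction producing a set $U$ of main items, a set of halo items, and four explicit set functions on these items.*

- *The functions $G_0$ and $G_2$ are weighted coverage functions.*
- *The functions $T_{\rm sep}$ and $T_{\rm gen}$ have the form (3), with $g=0$ and weighted coverage functions $f_v$. In $T_{\rm sep}$, no $f_v$ depends on whether $v\in\Phi$.*

*For a policy, let $x|U|$ and $2\lambda|U|$ be its numbers of main and halo items. It is NP-hard to distinguish the following cases.*

*Yes: Some policy with $x=p$ and $\lambda=1$ has $G_0=G_2=1$, $T_{\rm sep}=u$, and $T_{\rm gen}=1-\theta p$.*

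*No: Every policy satisfies*

$$\begin{aligned}G_0&\le1-e^{-\lambda}+6\varepsilon,&G_2&\le1-(1-x)^2e^{-u^2\lambda}+6\varepsilon,\\T_{\rm sep}&\le(1-\theta x)(1-e^{-u\lambda})+6\varepsilon,&T_{\rm gen}&\le1-\theta x-(1-x)e^{-u\lambda}+6\varepsilon.\end{aligned}$$

The proof is in Appendices C.1 and C.2.

### 4.2. Approximation Thresholds

**THEOREM 3.** *Fix $\theta\in(0,1)$. Under a single budget, it is NP-hard to approximate the optimal revenue*

- (a) *within $\alpha_0-10^{-5}(\theta-\theta^*)^2$ on separable instances of depth $\theta$, if $\theta>\theta^*$;*
- (b) *within $\alpha_0-10^{-5}\theta^2$ on general instances of depth $\theta$.*

**THEOREM 4.** *Fix $\theta\in(0,1/2]$ and $\varepsilon>0$. With budgets on two item categories, it is NP-hard to approximate the optimal revenue within $\alpha_{\rm gen}(\theta)+\varepsilon$ on instances of depth $\theta$.*

The proofs are in Appendices C.3 and C.4.

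Maximum coverage is the special case $R=g$ of (3). Hence $\alpha_0+\varepsilon$ is NP-hard to attain at every depth, even on separable instances (Feige 1998). Define the *best ratio* as the supremum of the constants guaranteed in expectation by polynomial-time randomized algorithms. Theorems 2–4 and Lemma 2 now give the following.

**COROLLARY 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider instances of depth $\theta$.*

- (a) *For separable instances with a single budget, the best ratio is $1-1/e$ if and only if $\theta\le(e-2)/(e-1)$. Above this threshold, it is $1-1/e-\Theta((\theta-\theta^*)^2)$.*
- (b) *For general instances with a single budget and $\theta\le1/2$, the best ratio is $1-1/e-\Theta(\theta^2)$.*
- (c) *For general instances with $\theta\le1/2$, under category budgets or arbitrary matroid constraints, the best ratio is exactly $\alpha_{\rm gen}(\theta)$.*

Taking $\theta=1-m$ in Theorem 3(b) addresses the question of Mualem and Feldman (2022).

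**COROLLARY 2.** *For every $m\in(0,1)$, it is NP-hard to maximize a nonnegative $m$-monotone submodular function under a cardinality constraint within $1-1/e-10^{-5}(1-m)^2$.*

### 4.3. Insights and Discussion

Table 1 compares the guarantees. At a depth of 40%, Adaptive-Greedy can earn as little as 38% of the optimum. Lifted-Ascent guarantees more than 60%, and the full $1-1/e$ under separability.

**Table 1** Guarantees under a single budget, rounded to three decimals

| Depth $\theta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Adaptive-Greedy (exact) | 0.569 | 0.506 | 0.442 | 0.379 | 0.316 |
| Random Greedy (Mualem and Feldman 2022) | 0.606 | 0.579 | 0.553 | 0.526 | 0.500 |
| Lifted-Ascent, general demand | 0.630 | 0.625 | 0.617 | 0.605 | 0.588 |
| Lifted-Ascent, separable demand | 0.632 | 0.632 | 0.632 | 0.632 | 0.626 |

The lower bounds use neither trends nor inventory, while the algorithm allows both. These features therefore do not move the threshold, once depth is measured net of backorder cost.

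Several questions remain open. Under a single budget, we determine the order of the quadratic losses but not their constants. Our exact ratio for category budgets covers only $\theta\le1/2$. Finally, the hard instances use many items and coverage demand, so better ratios may be possible for logistic demand or a fixed number of items.

## Appendix A: Proofs of Section 2

### A.1. Proof of Lemma 1

By (1), each $b_v$ is a nonnegative combination of base demands, so it is regular. For $v=(c,i,t)$, define

$$\beta_v=N_c(d_i^0-s_{i\ell(c)})\,b_v,\qquad\theta_v=\frac{d_i^0-d_i}{d_i^0-s_{i\ell(c)}}\in[0,\theta],$$

with $\theta_v=0$ if the denominator is zero. The identity $(a-I)^+=a-\min\{a,I\}$ turns (2) into

$$R(\Phi)=\sum_v(1-\theta_v\mathbf 1\{v\in\Phi\})\beta_v(\Phi)+\sum_{i,l}s_{il}\min\Big\{\sum_{c:\ell(c)=l}\sum_tN_cb_{cit}^\Phi,\ I_{il}\Big\}.$$

Truncation at a nonnegative constant preserves regularity. Put the second sum and the functions $(1-\theta_v/\theta)\beta_v$ into $g$, and set $f_v=(\theta_v/\theta)\beta_v$. This gives (3).

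The trend term of $b_v$ involves only earlier periods. For a separable instance, we therefore have $\beta_v(\Phi)=\beta_v(\Phi\setminus\{v\})+\kappa_v\mathbf 1\{v\in\Phi\}$ for a constant $\kappa_v\ge0$. Move $(1-\theta_v)\kappa_v\mathbf 1\{v\in\Phi\}$ into $g$, and then apply the same split to $\beta_v(\Phi\setminus\{v\})$.

In the term of (3) indexed by $v$, the marginal value of $j\ne v$ is

$$(1-\theta\mathbf 1\{v\in\Phi\})\big(f_v(\Phi\cup\{j\})-f_v(\Phi)\big).$$

This is a product of nonnegative nonincreasing functions of $\Phi$. Every pair of distinct elements contains some $j\ne v$, so all second differences are nonpositive. Thus $R$ is submodular. The regular function $\bar R=g+\sum_vf_v$ satisfies

$$(1-\theta)\bar R\le R\le\bar R,\tag{5}$$

so $R$ is nonnegative and $(1-\theta)$-monotone.

For the converse, create an item for each $v$, with full price $f_v(V)$, discount fraction $\theta$, and base demand $f_v/f_v(V)$. If $f_v=0$, use price one and demand zero. Represent $g$ in the same way by one more item, whose discount is zero and whose promotion affects no demand. ∎

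### A.2. Proof of Theorem 1

Greedy guarantees $m(1-1/e)$ for a nonnegative $m$-monotone submodular function under a cardinality constraint (Iyer 2015; Mualem and Feldman 2022, Section 4). By Lemma 1, this applies with $m=1-\theta$.

For tightness, let $L\ge2$ and give $\{1,\dots,L\}^{L+1}$ the uniform measure, with coordinates $\omega_0,\dots,\omega_L$. For $1\le j\le L$, the $j$th *good* promotion covers $\{\omega_0=j\}$, and the $j$th *bad* promotion covers $\{\omega_j=1\}$. Add a promotion $v$ that covers nothing. In (3), let $f_v$ be the covered measure, let all other terms of the sum vanish, and set

$$g(\Phi)=\frac2L\mathbf 1\{v\in\Phi\}+\frac{\#\{\text{bad promotions in }\Phi\}}{L^2}.$$

This gives a separable instance in which the good promotions earn one.

Greedy first selects $v$. At each later step, every unused good or bad promotion adds the same coverage, so the bonus in $g$ makes greedy select a bad one. Its final revenue is at most $3/L+(1-\theta)(1-(1-1/L)^{L-1})$. Let $L\to\infty$. ∎

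## Appendix B: Proofs of Section 3

Throughout this appendix, $u=1-p$.

### B.1. Proof of Lemma 2

Setting $p=0$ in (4) gives both upper bounds.

Let $\psi_\theta(p)=(1-\theta+\theta e^{-p})h(1-p)$. The first factor is log-convex. The first two derivatives of $\ln h(1-p)$ are the mean and variance of the density $e^{-us}/h(u)$ on $[0,1]$. At $p=0$, the mean is $(1-2/e)/(1-1/e)=\theta^*$. The density is always at least $1/(e-1)$, so the variance is at least $1/(12(e-1))>1/21$. Hence $\psi_\theta$ is log-convex, and

$$\ln\psi_\theta(p)\ge\ln\alpha_0-(\theta-\theta^*)p+\frac{p^2}{42}\ge\ln\alpha_0-10.5\big((\theta-\theta^*)^+\big)^2.$$

Since $10.5\alpha_0<7$, the bound on $\alpha_{\rm sep}$ follows.

Now let $\theta\le1/2$. From $(1-p)e^p\le1-p^2/2$, we get

$$\frac{ue^{-u}}{1-\theta p}\le\frac1e\Big(1+\frac{\theta p-p^2/2}{1-\theta p}\Big)\le\frac{1+\theta^2}{e}.$$

Differentiating the logarithm of the left side shows that its unique maximizer satisfies

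$$\theta u^2=(1-\theta)p.\tag{6}$$

At $\theta=1/2$, this gives $u=(\sqrt5-1)/2$ and $\alpha_{\rm gen}(1/2)=0.5882\ldots$. The last claim follows because $\alpha_{\rm gen}$ is nonincreasing. ∎

### B.2. Two Auxiliary Lemmas

For a regular $f$ and a vector $\xi\ge0$, let $Y_\xi$ contain each $j$ independently with probability $1-e^{-\xi_j}$. Set $H(\xi)=\mathbb Ef(Y_\xi)$. Then $\partial_jH(\xi)=\mathbb E[f(Y_\xi\cup\{j\})-f(Y_\xi)]$.

Given $\xi,w\ge0$ and $\omega\in[0,1]$, define the linear function

$$\ell[f;\xi,\omega,w](\omega',w')=\frac1{e^\omega h(\omega)}\int_0^1e^{\omega s}\Big(\omega'H(\xi+sw)+\langle\nabla H(\xi+sw),w'\rangle\Big)\,ds.$$

**LEMMA 3.** *The function $\ell=\ell[f;\xi,\omega,w]$ has nonnegative coefficients and satisfies $\ell(1,\mathbf 1_O)\ge f(O)$ for every set $O$. Moreover,*

$$h(\omega)\,\ell(\omega,w)=H(\xi+w)-e^{-\omega}H(\xi).$$

*Proof.* The weight $e^{\omega s}/(e^\omega h(\omega))$ is a probability density on $[0,1]$. For every $\xi'\ge0$, regularity gives $H(\xi')\ge0$, $\nabla H(\xi')\ge0$, and

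$$H(\xi')+\langle\nabla H(\xi'),\mathbf 1_O\rangle\ge\mathbb Ef(Y_{\xi'}\cup O)\ge f(O).$$

At $(\omega',w')=(\omega,w)$, the integrand is the derivative of $e^{\omega s}H(\xi+sw)$. ∎

**LEMMA 4.** *Let $p\in[0,1]$, $x=x(p)$, $\rho=1-\theta x$, and $\mu=1-e^{-u}$. Set $\gamma=1-e^{-p}$ in the separable case and $\gamma=\min\{1-e^{-p},(1-\theta)x/\rho\}$ in the general case. Then*

$$\text{(i) }\rho\mu\ge\alpha u,\qquad\text{(ii) }\rho\gamma\ge\alpha(1-\theta)p,\qquad\text{(iii) }\rho(\mu+\gamma-\mu\gamma)\ge\alpha u+\alpha(1-\theta)p.$$

*Proof.* In both cases, $\rho\gamma\ge(1-\theta)(1-e^{-p})\ge(1-\theta)\alpha_0p$, which gives (ii). If $\gamma=1-e^{-p}$, the left side of (iii) equals $\rho\alpha_0$. Then (iii) follows from $\rho\ge1-\theta p=u+(1-\theta)p$. In the separable case, (i) follows from the definition of $\alpha_{\rm sep}$.

In the general case, it remains to prove (i) and

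$$\rho\mu+e^{-u}(1-\theta)x\ge\alpha u+\alpha(1-\theta)p,\tag{7}$$

which is (iii) for $\gamma=(1-\theta)x/\rho$. Let $u_1=\ln(1/\alpha)$. By Lemma 2, $u_1<0.54<\alpha$.

**Case 1: $u\ge u_1$.** Here $x=p$. The left side of (7) equals $1-\theta p-ue^{-u}$, so (7) holds by the definition of $\alpha_{\rm gen}$. Since $e^{-u}\le\alpha$, inequality (7) implies (i).

**Case 2: $u<u_1$.** Here $x=\max\{1-e^{-p},\alpha pe^u\}$. Since $e^{-u}x\ge\alpha p$, inequality (i) implies (7). It therefore suffices to prove $\rho h(u)\ge\alpha$.

Suppose first that $x=\alpha pe^u$. The required inequality is

$$\frac1{h(u)}+\theta(1-u)e^u\le\frac1\alpha.$$

It holds at $u=u_1$ by Case 1. The function $1/h(u)=u/2+(u/2)\coth(u/2)$ has derivative at least $1/2$. On $[0,u_1]$, the derivative of the left side is thus at least $1/2-\theta ue^u\ge1/2-u_1/(2\alpha)>0$. The inequality follows for $u<u_1$.

Otherwise $x=1-e^{-p}>\alpha pe^u$. Then $(e^p-1)/p>\alpha e>1.5$, which forces $p>1/2$. The log-convex function $\psi_{1/2}$ equals $\alpha_0$ at both $0$ and $1/2$. Hence $\rho h(u)=\psi_\theta(p)\ge\psi_{1/2}(p)\ge\alpha_0\ge\alpha$. ∎

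### B.3. Proof of Proposition 1

We construct an affine function for each term of (3) and let $\Lambda_\zeta$ be their sum.

For $g$, use $(y',z')\mapsto\ell[g;0,1,y](1,y')$. By Lemma 3, its value at $\zeta^O$ is at least $g(O)$. Its value at $\zeta$, multiplied by $\alpha_0=h(1)$, is at most $\mathbb Eg(Y_y)\le\mathbb Eg(X(y))$.

Now fix $v$. Let $p=y_v$, and take $x,\rho,\mu,\gamma$ from Lemma 4. Until Step 3 ends, vectors are indexed by $V\setminus\{v\}$. Split $y=w^0+w^1$, where $w^1_j=z_{vj}$. For $S\subseteq V\setminus\{v\}$, define

$$f^0(S)=f_v(S),\qquad f^1(S)=f_v(S\cup\{v\}),\qquad f^\gamma=(1-\gamma)f^0+\gamma f^1.$$

Let $H^0,H^1,H^\gamma$ be the corresponding functions $H$. Since $x(y_j)\ge1-e^{-y_j}$ for all $j$,

$$\mathbb E\big[(1-\theta\mathbf 1\{v\in X(y)\})f_v(X(y))\big]\ge(1-x)H^0(y)+(1-\theta)xH^1(y)\ge\rho H^\gamma(y).\tag{8}$$

In the general case, the last step uses $H^1\ge H^0$ and $\rho\gamma\le(1-\theta)x$. In the separable case, it uses $H^1=H^0$.

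**Step 1: Conditional upper bounds.** Define

$$\begin{aligned}A_1&=\ell[f^\gamma;w^1,u,w^0],&B_1&=\ell[f^1;0,p,w^1],\\A_2&=\ell[f^0;0,u,w^0],&B_2&=\ell[f^1;w^0,p,w^1].\end{aligned}$$

Regard these as affine functions of $(y',z')$ by evaluating $A_k$ at $(1-y'_v,(y'_j-z'_{vj})_j)$ and $B_k$ at $(y'_v,(z'_{vj})_j)$. At $\zeta^O$, one of these arguments is zero and the other is $(1,\mathbf 1_{O\setminus\{v\}})$. Lemma 3 and $f^\gamma\ge f^0$ give

$$A_k(\zeta^O)\ge\mathbf 1\{v\notin O\}f_v(O),\qquad B_k(\zeta^O)\ge\mathbf 1\{v\in O\}f_v(O).\tag{9}$$

Write $A_k(\zeta)=ua_k$ and $B_k(\zeta)=pb_k$ with $a_k,b_k\ge0$. If $u=0$, the constraints of $Q$ force $w^0=0$, and we take $a_k=0$. Likewise, if $p=0$, then $w^1=0$ and we take $b_k=0$.

**Step 2: Two inequalities at $\zeta$.** Let $\xi_1=0$ and $\xi_2=w^0$. Put $\delta_k=H^1(\xi_k+w^1)-H^1(\xi_k)\ge0$. For $p>0$, Lemma 3 gives $b_k=H^1(\xi_k)+\delta_k/(1-e^{-p})$. Since $\gamma\le1-e^{-p}$, we obtain $\gamma b_k\le\gamma H^1(\xi_k)+\delta_k$. This also holds for $p=0$.

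Submodularity of $f_v$ gives $\nabla H^0\ge\nabla H^1$. Therefore

$$H^\gamma(\xi_k+w^1)\ge H^\gamma(\xi_k)+\delta_k\ge(1-\gamma)H^0(\xi_k)+\gamma b_k.$$

Lemma 3, applied to $A_1$ and $A_2$, gives $H^\gamma(y)=\mu a_1+(1-\mu)H^\gamma(w^1)$ and $H^0(w^0)\ge\mu a_2$. Combining these facts yields

$$H^\gamma(y)\ge\mu a_1+(1-\mu)\gamma b_1,\qquad H^\gamma(y)\ge(1-\gamma)\mu a_2+\gamma b_2.\tag{10}$$

**Step 3: Mixing the inequalities.** Both coefficient pairs in (10) have sum $\mu+\gamma-\mu\gamma$. By Lemma 4(i), the segment between them contains a point $(m_A,m_B)$ with $m_A=\max\{\alpha u/\rho,(1-\gamma)\mu\}$. Parts (ii) and (iii) of the lemma give $m_B\ge\alpha(1-\theta)p/\rho$.

Take the corresponding convex combination of the inequalities (10). It reads $H^\gamma(y)\ge m_Aa+m_Bb$, where $a$ is a convex combination of $a_1,a_2$ and $b$ is one of $b_1,b_2$. The weights depend only on $p$ and $\theta$. Let $A$ and $B$ be the same combinations of the $A_k$ and the $B_k$. Then

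$$\rho H^\gamma(y)\ge\alpha\big(ua+(1-\theta)pb\big)=\alpha\big(A(\zeta)+(1-\theta)B(\zeta)\big).$$

Use $A+(1-\theta)B$ for the term indexed by $v$. Property (a) follows from (9), and property (b) follows from (8).

**Step 4: Sampling.** For each function $\ell$, draw $s$ from its density and then draw $Y=Y_{\xi+sw}$. The numbers $f(Y)$ and $f(Y\cup\{j\})-f(Y)$ are unbiased estimates of its coefficients. For the term indexed by $v$, they lie in $[0,f_v(V)]$. Each gradient entry of $A+(1-\theta)B$ is estimated by one number in this interval or by a difference of two. Summing over all terms, including $g$, proves (c). ∎

### B.4. Proof of Theorem 2

Let $O$ be optimal. Points of $Q$ have $n^2$ coordinates in $[0,1]$, so $\|\zeta^O\|\le n$ and $\|D_k\|\le nW$. Put $\eta=1/(W\sqrt K)$. Projection onto $Q$ does not increase the distance to $\zeta^O$, so

$$2\eta\langle D_k,\zeta^O-\zeta_k\rangle\le\|\zeta_k-\zeta^O\|^2-\|\zeta_{k+1}-\zeta^O\|^2+\eta^2n^2W^2.$$

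Sum over $k$ and take expectations. Proposition 1(a) and (c) give

$$\frac1K\sum_{k=1}^K\mathbb E\Lambda_{\zeta_k}(\zeta_k)\ge\mathrm{OPT}-\frac{n^2W}{\sqrt K}.$$

By subadditivity of $\bar R$ and (5), we have $W\le\sum_v\bar R(\{v\})\le n\,\mathrm{OPT}/(1-\theta)$. The error term is therefore at most $\varepsilon\,\mathrm{OPT}$. By Proposition 1(b), the chosen iterate satisfies $\mathbb ER(X(y))\ge(\alpha-\varepsilon)\mathrm{OPT}$.

The vector $(x(y_v))_v$ lies in the matroid polytope because it is at most $y$. For any submodular function and any point of that polytope, extended pipage rounding returns an independent set whose expected value is at least that of independent sampling (Vondrák 2013). Applying this to $R$ completes the proof. ∎

## Appendix C: Proofs of Section 4

We write $[r]=\{1,\dots,r\}$. A Label Cover instance consists of a biregular bipartite graph with sides $\mathcal L$ and $\mathcal R$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{az}:\Sigma\to\Sigma'$ for each edge $(a,z)$. A labeling satisfies the edge if $\pi_{az}$ maps the label of $a$ to the label of $z$.

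We use the following theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). *For every $\delta>0$, there are constant alphabet sizes for which it is NP-hard to distinguish instances where some labeling satisfies all edges (Yes) from instances where every labeling satisfies at most a $\delta$ fraction (No).*

Let $k=|\mathcal L|$. The constant $\delta$ is chosen last, small enough for Lemmas 5 and 6.

### C.1. Coverage and Blocks

The first lemma is Feige's construction. We include its proof because we need the bound for sets of every size.

**LEMMA 5.** *For sufficiently small $\delta$, one can construct in polynomial time a weighted coverage function $F$ on $J=\mathcal L\times\Sigma$, with values in $[0,1]$, such that:*

- *In the Yes case, $F(A^*)=1$ for some $A^*$ of size $k$.*
- *In the No case, $F(A)\le1-e^{-|A|/k}+\varepsilon$ for every $A\subseteq J$.*

*Proof.* Draw a uniform $z\in\mathcal R$, independent uniform neighbors $a_1,\dots,a_r$ of $z$, and a uniform map $\chi:\Sigma'\to[r]$. The element $(a,\sigma)$ covers this outcome if $a=a_i$ and $\chi(\pi_{az}(\sigma))=i$ for some $i$. Let $F$ be the probability of coverage. A satisfying labeling covers every outcome: take $i$ to be the value of $\chi$ at the label of $z$.

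In the No case, view $A$ as giving each $a$ a list of $n_a$ labels. Let $s=|A|/k$. We may assume that $s\le\ln(1/\varepsilon)$, since the bound is otherwise trivial. Each $a_i$ is uniform, so some $n_{a_i}$ exceeds a constant $B$ with probability at most $rs/B$.

Fix $i\ne i'$. Let $\beta$ be the probability that the lists of $a_i$ and $a_{i'}$ both have size at most $B$ and have a common projection at $z$. Label each left vertex randomly from its list. Label each right vertex by projecting a fresh random label from the list of a random neighbor. Use arbitrary labels for empty lists. This satisfies at least a $\beta/B^2$ fraction of the edges in expectation, so $\beta\le B^2\delta$.

When the projected lists are disjoint, the probability over $\chi$ of being uncovered is at least $(1-1/r)^{\sum_in_{a_i}}$. Jensen's inequality now gives

$$1-F(A)\ge(1-1/r)^{rs}-rs/B-r^2B^2\delta.$$

Choose $r$ large, then $B$ large, and then $\delta$ small. ∎

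Next, choose an integer $K$ with $pK$ integral, and an integer $N\ge9/\varepsilon^2$. Define the main items and the *blocks* by

$$U=\mathcal R\times[K]^{\Sigma'}\times[k^{N+1}],\qquad\mathcal W=\mathcal L^N\times\big[2|\mathcal R|K^{|\Sigma'|}\big].$$

The last factors only create copies. They ensure that $k|\mathcal W|=2|U|$.

Consider a block $w$ with vertices $a_1,\dots,a_N$. A *slot* of $w$ is a tuple $d=(\nu,z,\chi,m)$, where $\nu\in[N]$, $z$ is a neighbor of $a_\nu$, and $v(d)=(z,\chi,m)\in U$. By biregularity, $v(d)$ is uniform on $U$ for a uniform slot of a uniform block.

A *pattern* is a tuple $\sigma\in\Sigma^N$. It *marks* the slot $d$ if $\chi(\pi_{a_\nu z}(\sigma_\nu))\le pK$. The next lemma shows that, in the No case, no pattern of a typical block correlates with a given set of main items.

**LEMMA 6.** *Let $\varphi:U\to[0,1]$ have mean $\bar\varphi$. For a block $w$, set $m_w=\mathbb E_d\varphi(v(d))$ and*

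$$\Delta_w=|m_w-\bar\varphi|+\max_\sigma\Big|\mathbb E_d\big[\varphi(v(d))(\mathbf 1\{\sigma\text{ marks }d\}-p)\big]\Big|.$$

*In the No case, if $\delta\le(\varepsilon/3)^3$, then $\mathbb E_w\Delta_w\le\varepsilon$.*

*Proof.* The variable $m_w$ averages $N$ independent $[0,1]$-valued variables with mean $\bar\varphi$. Hence $\mathbb E|m_w-\bar\varphi|\le N^{-1/2}\le\varepsilon/3$.

For $z\in\mathcal R$ and $\tau\in\Sigma'$, define

$$\widehat\varphi_z(\tau)=\mathbb E_{\chi,m}\big[\varphi(z,\chi,m)(\mathbf 1\{\chi(\tau)\le pK\}-p)\big].$$

The centered indicators for different $\tau$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_\tau\widehat\varphi_z(\tau)^2\le1$. Let $\eta=\varepsilon/3$. The list $S_z=\{\tau:|\widehat\varphi_z(\tau)|>\eta\}$ then has at most $\eta^{-2}$ members.

Give each left vertex $a$ a label $\sigma_a$ maximizing $|\mathbb E_{z\sim a}\widehat\varphi_z(\pi_{az}(\sigma_a))|$, and call this maximum $M_a$. Labeling each $z$ randomly from $S_z$ shows that $\pi_{az}(\sigma_a)\in S_z$ on at most a $\delta/\eta^2$ fraction of the edges. Thus $\mathbb E_aM_a\le\eta+\delta/\eta^2\le2\varepsilon/3$. The second term of $\Delta_w$ is at most $N^{-1}\sum_\nu M_{a_\nu}$, which completes the proof. ∎

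### C.2. Proof of Proposition 2

**Step 1: Construction.** The halo items are the triples $(w,\sigma,\iota)\in\mathcal W\times\Sigma^N\times J$. For a tuple $\mathbf d=(d_1,\dots,d_j)$ of slots of $w$, with $j\in\{0,1,2\}$, define

$$C_{w,\mathbf d}(\Phi)=F\big(\{\iota:(w,\sigma,\iota)\in\Phi\text{ for some }\sigma\text{ marking no slot of }\mathbf d\}\big).$$

This is a weighted coverage function of $\Phi$. Let $I_d=\mathbf 1\{v(d)\in\Phi\}$. With expectations over a uniform block and independent uniform slots, set

$$\begin{aligned}G_0&=\mathbb E\,C_{w,\emptyset},&G_2&=\mathbb E\max\{I_{d_1},I_{d_2},C_{w,(d_1,d_2)}\},\\T_{\rm sep}&=\mathbb E\,(1-\theta I_d)C_{w,d},&T_{\rm gen}&=\mathbb E\,(1-\theta I_d)\max\{I_d,C_{w,d}\}.\end{aligned}$$

Taking a maximum with $I_d$ preserves coverage, since it amounts to letting $v(d)$ cover everything. Grouping the terms by $v(d)$ puts $T_{\rm sep}$ and $T_{\rm gen}$ in the form (3). The functions $C_{w,d}$ depend only on halo items, which gives the stated property of $T_{\rm sep}$. All these functions have polynomial size.

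**Step 2: Yes case.** Let $\sigma^*$ be a satisfying labeling. Promote the main items $(z,\chi,m)$ with $\chi(\sigma_z^*)\le pK$. In each block, promote the $k$ halo items that pair the pattern induced by $\sigma^*$ with an element of $A^*$. Then $x=p$ and $\lambda=1$.

The chosen pattern marks $d$ exactly when $I_d=1$. Thus $C_{w,\mathbf d}$ is one if every slot of $\mathbf d$ has $I_d=0$, and it is zero otherwise. The four stated values follow.

**Step 3: No case.** Fix $\Phi$ and $\varphi:U\to[0,1]$, and let $\varphi(\mathbf d)=\prod_{i\le j}\varphi(v(d_i))$. We claim that

$$\mathbb E\big[\varphi(\mathbf d)C_{w,\mathbf d}(\Phi)\big]\le\bar\varphi^{\,j}(1-e^{-u^j\lambda})+6\varepsilon.\tag{11}$$

Let $k\lambda_w$ be the number of promoted halo items in block $w$, so that $\mathbb E_w\lambda_w=\lambda$. Let $k\lambda_{w,\mathbf d}$ count those whose pattern marks no slot of $\mathbf d$. Put $t=u^j\lambda_w$. Lemma 5 and the tangent to $1-e^{-s}$ at $s=t$ give

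$$C_{w,\mathbf d}\le1-e^{-t}+e^{-t}(\lambda_{w,\mathbf d}-t)+\varepsilon.$$

For every pattern, $\mathbb E_d[\varphi(v(d))\mathbf 1\{d\text{ unmarked}\}]$ is within $\Delta_w$ of $um_w$. Both numbers lie in $[0,1]$, so their $j$th powers differ by at most $2\Delta_w$. Using independence of the slots and summing over the promoted halo items of $w$, we get

$$\mathbb E_{\mathbf d}\big[\varphi(\mathbf d)(\lambda_{w,\mathbf d}-t)\big]\le2\lambda_w\Delta_w.$$

Since $u\ge1/2$, we have $\lambda_we^{-t}\le1/(eu^j)<3/2$. Also $\mathbb E_{\mathbf d}\varphi(\mathbf d)=m_w^j\le\bar\varphi^{\,j}+2\Delta_w$. Therefore

$$\mathbb E_{\mathbf d}\big[\varphi(\mathbf d)C_{w,\mathbf d}\big]\le\bar\varphi^{\,j}(1-e^{-u^j\lambda_w})+5\Delta_w+\varepsilon.$$

Averaging over $w$, with Jensen's inequality and Lemma 6, proves (11).

Taking $j=0$ bounds $G_0$. Taking $j=1$ and $\varphi=1-\theta\mathbf 1_\Phi$ bounds $T_{\rm sep}$. For the other two bounds, take $\varphi=1-\mathbf 1_\Phi$, whose mean is $1-x$. Then

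$$T_{\rm gen}=(1-\theta)x+\mathbb E[\varphi(d)C_{w,d}],\qquad G_2=1-\mathbb E_wm_w^2+\mathbb E[\varphi(d_1,d_2)C_{w,(d_1,d_2)}].$$

Apply (11) and $\mathbb E_wm_w^2\ge(1-x)^2$. ∎

### C.3. Proof of Theorem 3

We may assume that $\theta$ is rational, because an instance of smaller depth also has depth $\theta$ and the bounds below have slack. We treat both parts together, with the following parameters.

| | $T$ | $\Delta$ | $\kappa$ | $t^*$ |
|---|---|---|---|---|
| Part (a) | $T_{\rm sep}$ | $\theta-\theta^*$ | $\theta$ | $u$ |
| Part (b) | $T_{\rm gen}$ | $\theta$ | $1$ | $1-\theta p$ |

Choose a rational $p\in[\Delta/110,\Delta/100]$, and set

$$R=\omega G_0+G_2+T/10,\qquad L=(p+2)|U|,$$

where $\omega>0$ is chosen below. By Lemma 1, this is an instance of depth $\theta$, separable in part (a). In the Yes case, $\mathrm{OPT}\ge Y:=\omega+1+t^*/10$.

**Step 1: Reduction to one variable.** The budget implies $\lambda\le\lambda(x):=1-(x-p)/2$. The bounds in Proposition 2 are nondecreasing in $\lambda$. In the No case, revenue is therefore at most $\max_{0\le x\le1}\Gamma(x)+6(\omega+1.1)\varepsilon$, where

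$$\Gamma(x)=\omega(1-e^{-\lambda(x)})+\big(1-(1-x)^2e^{-u^2\lambda(x)}\big)+\frac{t(x)}{10},\qquad t(x)=1-\theta x-(1-\kappa x)e^{-u\lambda(x)}.$$

On $[0,1]$, we have $1/2\le\lambda(x)\le9/8$ and

$$t'(x)=-\theta+e^{-u\lambda(x)}\Big(\kappa-\frac{(1-\kappa x)u}2\Big),\qquad t''(x)=e^{-u\lambda(x)}\Big(\kappa u-\frac{(1-\kappa x)u^2}4\Big).$$

Clearly $t'\le1$ and $t''\le1$. The bracket in $t'$ is at least $\theta-1/2$, which also gives $t'\ge-1$.

**Step 2: The maximum is at $x=p$.** Choose

$$\omega=2e\Big(e^{-u^2}\Big(2u-\frac{u^4}2\Big)+\frac{t'(p)}{10}\Big),$$

so that $\Gamma'(p)=0$. Since $3/4\le u\le1$, we have $1/e\le ue^{-u^2}\le0.428$ and $3/2\le2-u^3/2\le2$. Hence $2.4\le\omega\le5.2$ and $Y\le6.3$.

With $b=u^2/2\le1/2$, the middle term of $\Gamma$ has second derivative

$$-e^{-u^2\lambda(x)}\big(2-4b(1-x)+b^2(1-x)^2\big)\le0.$$

Thus $\Gamma''\le-2.4e^{-9/8}/4+1/10<0$, and $\Gamma$ is maximized at $p$.

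**Step 3: The gap.** We have

$$\Gamma(p)-\alpha_0Y=\Big(\frac1e-u^2e^{-u^2}\Big)+\frac{t(p)-\alpha_0t^*}{10}.$$

For $s\in[0,1]$, the inequality $(1-s)e^{-(1-s)}\ge(1-s^2)/e$ holds. Taking $s=1-u^2\le2p$ bounds the first term by $4p^2/e$.

In part (b), taking $s=p$ gives

$$t(p)-\alpha_0t^*=\frac{1-\theta p}e-ue^{-u}\le\frac{p^2-\Delta p}e.$$

In part (a), we use $1-e^{-u}\le\alpha_0-p/e$ and $\alpha_0-1/e=\alpha_0\theta^*$. They give

$$t(p)-\alpha_0t^*\le-\alpha_0\Delta p+\frac{\theta p^2}e\le\frac{p^2-\Delta p}e.$$

In both parts,

$$\Gamma(p)-\alpha_0Y\le-\frac pe\Big(\frac\Delta{10}-4.1p\Big)\le-\frac{\Delta^2}{5100}.$$

Since $Y\le6.3$, we obtain $\Gamma(p)/Y\le\alpha_0-3\cdot10^{-5}\Delta^2$. Take $\varepsilon$ small and replace $\omega$ by a sufficiently close rational. An approximation within $\alpha_0-10^{-5}\Delta^2$ then distinguishes the Yes and No cases. ∎

### C.4. Proof of Theorem 4

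By continuity of $\alpha_{\rm gen}$, we may assume that $\theta$ is rational. Let $p$ solve (6). Since $\theta\le1/2$, we have $0<p\le u^2$. This implies $p<1/2$ and $p(1+u)=1-u^2\le u$. Therefore

$$e^u<1+u+u^2\le1+\frac{u^2}p=\frac1\theta.$$

Replace $p$ by an arbitrarily close rational for which $\theta<e^{-u}$ still holds.

Take $R=T_{\rm gen}$ from Proposition 2, with accuracy $\varepsilon'$. Allow $p|U|$ promotions of main items and $2|U|$ promotions of halo items. In the Yes case, $\mathrm{OPT}\ge1-\theta p$. In the No case, every feasible policy has $x\le p$ and $\lambda\le1$, so

$$R(\Phi)\le1-e^{-u}+x(e^{-u}-\theta)+6\varepsilon'\le1-\theta p-ue^{-u}+6\varepsilon'.$$

The ratio of the two values is at most $1-ue^{-u}/(1-\theta p)+12\varepsilon'$. This is below $\alpha_{\rm gen}(\theta)+\varepsilon$ when $p$ is close enough to the solution of (6) and $\varepsilon'$ is small. ∎
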